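# The Concave Fragment of First-Order Łukasiewicz Logic on Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giannini, Diligenti, Gori and Maggini proved that a propositional Łukasiewicz formula is concave exactly when it can be written with literals, weak conjunction and strong disjunction. We extend this characterization to first-order sentences on finite domains, allowing arbitrary quantifiers and given predicates in which no concavity is required. Suppose that the given predicates and truth constants take values in a fixed grid $\{0,1/N,\dots,1\}$. From any sentence one can then compute a single universal clausal sentence that agrees with it on precisely those finite samples on which it is concave. The clauses carry first-order guards that use only given predicates, equality and rational constants. For real-valued given predicates the same form achieves any prescribed positive error, uniformly in the sample, and we prove that the error cannot always be removed. The clausal sentences yield quadratic programs for learning with kernel machines.

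**Keywords:** Learning from constraints, Łukasiewicz logic, First-order logic, Preservation theorems, Quadratic programming

## 1 Introduction

In learning from logical constraints, a set of predicates is fitted to labelled examples and to a knowledge base of first-order sentences. Łukasiewicz logic gives each sentence a truth degree, and the resulting soft constraint is convex when this degree is concave in the predicates being learnt. A knowledge base is written once and then applied to many samples. It is therefore natural to ask for a syntax that captures all concave first-order sentences.

Giannini et al. [11] answered the propositional question: the concave formulas are, up to equivalence, those of the fragment $(\wedge,\oplus)^*$. Their later papers [12, 13] apply this to collective classification and to Probabilistic Soft Logic [2]. The characterization there remains propositional. Quantifiers are expanded over one sample, so the equivalent formula changes with the sample.

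The first-order question asks for a *preservation theorem*. On finite structures such theorems often fail, as those of Łoś–Tarski and Lyndon do [19, 1], while Rossman's homomorphism theorem [18] is a well-known exception. In many-valued settings there are preservation results for substructures and extensions [3, 7], homomorphisms [8] and reduced products [10]. Affine logic [4, 5] studies convex combinations of whole structures. All these operations change the domain, whereas here the domain and some of the predicates stay fixed. We know of no earlier first-order characterization of this kind of concavity.

In this paper we show that, on finite domains, universally quantified clauses suffice, provided that each clause may carry a first-order *guard* that does not mention the learnable predicates. The translation is computable and does not depend on the sample. It is exact when the given predicates and truth constants lie in a fixed finite grid, which covers Boolean given predicates and contains the theorem of [11] as a special case. For real-valued given predicates it is accurate to any prescribed positive error, and an exact translation does not always exist. For sentences without given predicates, equality or nontrivial truth constants, we also obtain the characterization over arbitrary domains.

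The difficulty is that the right guard is a maximum over all interpretations of the learnable predicates, which is a second-order definition. We approximate it by a number of first-order steps that does not depend on the sample. These steps start from the value $1/2$ and move an atom only when forced, an idea familiar from unit propagation for simple Łukasiewicz clausal forms [6]. In our setting the clauses are unknown, and only the value of the sentence can be queried. A gap bound for linear programs then allows exact rounding.

Section 2 defines the fragment and states the main theorem. Section 3 constructs the guards, and Section 4 applies them to kernel machines. Section 5 gives the counterexamples that delimit the result.

## 2 Concave Fragment of First-Order Łukasiewicz Logic

We fix a finite relational signature, divided into *learnable* and *given* predicates. Arity zero is allowed. Formulas are built from atoms, two-valued equality and rational truth constants $\bar r$, using the connectives

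$$\neg x=1-x,\qquad x\wedge y=\min\{x,y\},\qquad x\vee y=\max\{x,y\},$$
$$x\otimes y=\max\{0,x+y-1\},\qquad x\oplus y=\min\{1,x+y\},$$

and the quantifiers $\forall$ (infimum) and $\exists$ (supremum). We abbreviate $\neg x\oplus y$ by $x\to y$, and the $m$-fold strong disjunction of a formula $\chi$ by $m\chi$. A formula is *constant-free* if it has no truth constants other than $\bar0,\bar1$. By McNaughton's theorem [17], every continuous piecewise affine map $[0,1]^n\to[0,1]$ with finitely many pieces and integer coefficients is expressed by a constant-free propositional formula.

A *sample* $E$ is a finite nonempty domain $D$ with $[0,1]$-valued interpretations of the given predicates. It is *$N$-graded* if their values lie in $V_N=\{0,1/N,\dots,1\}$, and *crisp* if this holds with $N=1$. Separate ranges for different arguments, as in [11], can be described by crisp unary given predicates.

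Let $A$ be the set of ground learnable atoms over $D$. An *assignment* is a point $\mathbf p\in[0,1]^A$, so learnable predicates always range over the whole unit interval. A sentence $\varphi$ defines a function $f_\varphi^E:[0,1]^A\to[0,1]$. We call $\varphi$ *concave on $E$* if this function is concave.

**Definition 1.** *A guard is a formula without learnable predicates. The fragment $(\forall,\wedge,\oplus)^*$ is the smallest set that contains all guards and learnable literals and is closed under $\forall$, $\wedge$ and $\oplus$.*

Sums and infima preserve concavity, so sentences of this fragment are concave on every sample.

By pushing negations inward and moving quantifiers outward, any sentence can be written as $\varphi=Q_1x_1\cdots Q_qx_q\,\theta$, where $\theta$ is built from literals and constants by $\wedge,\vee,\otimes,\oplus$. This changes neither the number of quantifiers nor the number of occurrences of atoms. Let $L_1(\bar x),\dots,L_s(\bar x)$ list the occurrences of learnable literals in $\theta$.

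**Definition 2.** *A clausal form for $\varphi$ is a sentence*

$$\psi=\forall x_1\cdots\forall x_q\bigwedge_{I\subseteq\{1,\dots,s\}}\Big(\gamma_I(\bar x)\oplus\bigoplus_{i\in I}L_i(\bar x)\Big),\tag{1}$$

*where the $\gamma_I$ are guards. An empty strong disjunction is $\bar0$.*

**Theorem 1.**

(a) *Given $N\ge1$ and a sentence $\varphi$ with truth constants in $V_N$, one can compute a clausal form $\psi_N$ such that, for every $N$-graded sample $E$,*
$$f_\varphi^E\text{ is concave}\iff f_\varphi^E=f_{\psi_N}^E.$$
*For $N=1$ the guards can be taken to be classical first-order formulas, so that $\psi_1$ is constant-free.*

(b) *Given a sentence $\varphi$ and a rational $\varepsilon>0$, one can compute a clausal form $\psi_\varepsilon$ such that*
$$f_\varphi^E-\varepsilon\le f_{\psi_\varepsilon}^E\le f_\varphi^E$$
*for every sample $E$ on which $\varphi$ is concave.*

(c) *There is a constant-free sentence that is concave on every sample, but with which no sentence of $(\forall,\wedge,\oplus)^*$ agrees on all samples. This already holds for samples with dyadic rational values.*

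Parts (a) and (b) assume concavity only on the sample at hand, so they apply to any class of samples of the stated kind. If all predicates are learnable and nullary, (a) with $N=1$ gives the characterization in [11, Proposition 1]. Negation gives the corresponding statements for convex sentences and $(\exists,\vee,\otimes)^*$.

*Example 1.* On a domain with at least two elements, $\exists y\forall z\,(y=z\vee p(z))$ is the second smallest value of $p$, which is not concave. Its strong disjunction with $\forall x\,p(x)$ is concave, and equals $\forall x\forall z\,((x=z)\oplus p(x)\oplus p(z))$.

*Example 2.* With $R$ given, $\forall x\exists y\,(R(x,y)\wedge(p(x)\to p(y)))$ is not concave in general. It is concave on crisp samples in which $R$ is the graph of a function, and Theorem 1 applies to those samples.

### 2.1 Linear Pieces of Concave Sentences

Fix $E$ and write $f=f_\varphi^E$. We regard a ground literal as a function of $\mathbf p$. For $I\subseteq\{1,\dots,s\}$ and $\bar a\in D^q$, put

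$$\Lambda_{I,\bar a}=\sum_{i\in I}L_i(\bar a),\qquad c_I(\bar a)=\max_{\mathbf p\in[0,1]^A}\max\{0,\,f(\mathbf p)-\Lambda_{I,\bar a}(\mathbf p)\}.\tag{2}$$

The next lemma is the argument of [11, Proposition 1], keeping track of which literals occur.

**Lemma 1.** *If $f$ is concave, it is the minimum of finitely many functions $C=c+\Lambda_{I,\bar a}$, called its pieces, in which $c=c_I(\bar a)\in[0,1]$ and no two literals are complementary. If $E$ is $N$-graded and the constants of $\varphi$ lie in $V_N$, then $c\in V_N$ for each piece.*

*Proof.* At each assignment, $f$ equals $\theta(\bar a)$ for some $\bar a$. A binary connective applied to $u,v$ returns one of $0,1,u,v,u+v,u+v-1$. By induction on $\theta$, the function $f$ agrees at each point with a member of a finite family of functions $c+\Lambda_{I,\bar a}$. Here $c$ is an integer combination of $1$, truth constants and values of given atoms. Two complementary literals sum to $1$, so we can remove such pairs from $I$ and adjust $c$.

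Keep the members that agree with $f$ on a set with nonempty interior. Their sets of agreement have a closed and dense union, so they cover the cube. For each kept member $C$, the concave function $f-C$ has a local maximum equal to $0$, and hence $f\le C$ everywhere. Thus $f$ is the minimum of the kept members.

All literals of $C$ can be set to $0$ simultaneously, so $f\ge0$ gives $c\ge0$. Since $\max(f-C)=0$, we have $c=c_I(\bar a)\le1$. The last assertion follows from the description of $c$. ∎

By (2), $f\le c_I(\bar a)+\Lambda_{I,\bar a}$ for every pair $(I,\bar a)$. For concave $f$, Lemma 1 therefore gives

$$f=\min_{I,\bar a}\big(c_I(\bar a)+\Lambda_{I,\bar a}\big).\tag{3}$$

It remains to replace the numbers $c_I(\bar a)$ by first-order guards.

## 3 Guards

### 3.1 Propagation with Unknown Clauses

Fix a set $S\subseteq A$ and values $z\in[0,1]^S$. Atoms outside $S$, and their literals, are called *free*. We describe an iteration that nearly maximizes $f$ among the assignments extending $z$.

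Choose a rational $0<\delta\le1/2$ and put

$$\lambda=1-\delta,\qquad e_k=\lambda^k/2,\qquad t_k=1/2-e_k.$$

Let $K$ be the largest integer with $e_K\ge\delta$. It depends only on $\delta$.

We define assignments $\mathbf p_0,\dots,\mathbf p_K$, all extending $z$. In $\mathbf p_0$ every free atom has value $1/2$. For $k\ge1$ and a free literal $\ell$, obtain $\mathbf p_{k-1}^\ell$ from $\mathbf p_{k-1}$ by changing only the atom of $\ell$, so that $\ell$ takes the value $\min\{\ell(\mathbf p_{k-1}),t_k\}$. For all free literals $\ell$ and free atoms $u$, set

$$d_k(\ell)=\max\{0,\,2t_k-f(\mathbf p_{k-1}^\ell)\},\qquad \mathbf p_k(u)=\big(\tfrac12\oplus d_k(u)\big)\otimes\neg d_k(\neg u).\tag{4}$$

**Lemma 2.** *If $f=f_\varphi^E$ is concave and $\mathbf p^*$ extends $z$, then $f(\mathbf p_k)\ge f(\mathbf p^*)-2\delta$ for some $k\le K$.*

*Proof.* A piece with a free literal is at least $1/2$ at $\mathbf p_0$. Any other piece has the same value at $\mathbf p_0$ and $\mathbf p^*$. So $f(\mathbf p_0)\ge\min\{1/2,f(\mathbf p^*)\}$, and we may assume $f(\mathbf p^*)\ge1/2$. Let $\kappa\le K$ be maximal with $f(\mathbf p^*)\ge1-e_\kappa$.

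For a free literal $\ell$, put $m_k(\ell)=\min\{1/2,\ell(\mathbf p_k)\}$ and

$$\beta_k(\ell)=\min\Big(\{\tfrac12\}\cup\{(C-\ell)(\mathbf p_k): C\text{ is a piece containing }\ell\text{ exactly once}\}\Big).$$

We prove the following by induction on $k\le\kappa$, for all free $\ell$.

(i) If $\ell(\mathbf p_k)<1/2$, then $\ell(\mathbf p^*)\le\ell(\mathbf p_k)$.

(ii) If $k\ge1$, then $m_k(\neg\ell)=\min\{1/2,\,e_k+\beta_{k-1}(\ell)\}$ and $\beta_k(\ell)\ge\lambda\beta_{k-1}(\ell)$.

(iii) $f(\mathbf p_k)\ge\lambda(1-e_k)$.

These hold for $k=0$. Let $1\le k\le\kappa$. By (iii) for $k-1$ and $e_k\ge\delta$,

$$f(\mathbf p_{k-1})\ge1-\delta-e_k\ge2t_k.\tag{5}$$

We first show that

$$d_k(\ell)=\max\{0,\,t_k-\beta_{k-1}(\ell)\}.\tag{6}$$

If $\ell(\mathbf p_{k-1})\le t_k$, then $\mathbf p_{k-1}^\ell=\mathbf p_{k-1}$, and (5) gives both $d_k(\ell)=0$ and $\beta_{k-1}(\ell)\ge t_k$. Otherwise $\ell$ is lowered to $t_k$. Pieces not containing $\ell$ do not decrease, so they stay at least $2t_k$. Pieces containing $\ell$ at least twice are also at least $2t_k$. A piece containing $\ell$ once does not contain $\neg\ell$, and takes the value $t_k+(C-\ell)(\mathbf p_{k-1})$. Since $t_k<1/2$, this proves (6).

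*Proof of (i).* Suppose $d_k(\ell)>0$. Then $\beta_{k-1}(\ell)<1/2$, so this value is attained by a piece $C$. Every free literal of $C-\ell$ is below $1/2$ at $\mathbf p_{k-1}$. By (i) for $k-1$, we get $(C-\ell)(\mathbf p^*)\le\beta_{k-1}(\ell)$. Since $C(\mathbf p^*)\ge1-e_k$,

$$\ell(\mathbf p^*)\ge1-e_k-\beta_{k-1}(\ell)=\tfrac12+d_k(\ell).\tag{7}$$

It follows that, for every free $\ell$, at most one of $d_k(\ell),d_k(\neg\ell)$ is positive and neither exceeds $1/2$. Hence no truncation occurs in the second formula of (4), and

$$\ell(\mathbf p_k)=\tfrac12+d_k(\ell)-d_k(\neg\ell).\tag{8}$$

If $\ell(\mathbf p_k)<1/2$, then $d_k(\neg\ell)>0$, and (7) applied to $\neg\ell$ gives (i).

*Proof of (ii).* By (8), $m_k(\neg\ell)=1/2-d_k(\ell)$, and (6) gives the stated formula. This formula implies $m_k\ge\lambda m_{k-1}$ on all free literals. For $k=1$, use $e_1=\lambda/2$. For $k\ge2$, use $e_k=\lambda e_{k-1}$ and (ii) for $k-1$.

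Now $\beta_k(\ell)$ is unchanged if each free literal in each $C-\ell$ is replaced by its capped value $m_k$, because all summands are nonnegative and the result is capped at $1/2$. The same holds for $k-1$. The other summands do not depend on $k$. Therefore $\beta_k(\ell)\ge\lambda\beta_{k-1}(\ell)$.

*Proof of (iii).* Let $C$ be a piece. If all its free literals are below $1/2$ at $\mathbf p_k$, then (i) gives $C(\mathbf p_k)\ge C(\mathbf p^*)\ge1-e_k$. Otherwise it contains a free $\ell$ with $\ell(\mathbf p_k)\ge1/2$, and then $\ell(\mathbf p_k)=1/2+d_k(\ell)$. If $\ell$ occurs at least twice, $C(\mathbf p_k)\ge1$. If it occurs once, (ii) and (6) give

$$C(\mathbf p_k)\ge\tfrac12+d_k(\ell)+\beta_k(\ell)\ge\lambda\big(\tfrac12+d_k(\ell)+\beta_{k-1}(\ell)\big)\ge\lambda(1-e_k).$$

This completes the induction, and $f(\mathbf p_\kappa)\ge1-\delta-e_{\kappa+1}$. If $\kappa<K$, maximality gives $f(\mathbf p^*)<1-e_{\kappa+1}$, so the loss is less than $\delta$. If $\kappa=K$, then $e_{\kappa+1}<\delta$ and $f(\mathbf p_\kappa)>1-2\delta$. ∎

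### 3.2 Approximate Guards

**Proposition 1.** *Given $\varphi$, $I$ and a rational $\varepsilon>0$, one can compute a guard $g_I(\bar x)$ such that*

$$c_I(\bar a)-\varepsilon\le g_I(\bar a)\le c_I(\bar a)$$

*for every sample on which $\varphi$ is concave and every $\bar a\in D^q$.*

*Proof.* Choose an integer $M\ge(s+2)/\varepsilon$ with $M\ge2$, and put $\delta=1/M$. For a tuple $\bar a$, let $S$ consist of the atoms of the literals $L_i(\bar a)$, $i\in I$. Each $\zeta\in V_M^I$ determines values $z$ on $S$: an atom receives $\zeta_i$, where $i\in I$ is the least index at which it occurs. Every $z\in V_M^S$ arises in this way. Let $\mathbf p_{\zeta,k}$ be the resulting iterates (4).

We claim that for each $\zeta$, $k$ and learnable predicate $p$ there is a guard $\pi_{p,\zeta,k}(\bar y,\bar x)$, independent of the sample, whose value at $(\bar b,\bar a)$ is the value of $p(\bar b)$ in $\mathbf p_{\zeta,k}$. A case distinction on a two-valued condition $\chi$ is expressed by $(\chi\wedge\pi)\vee(\neg\chi\wedge\pi')$. For $k=0$, the guard is such a case distinction among rational constants, according to equalities between $\bar y$ and $\bar x$.

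For the inductive step, fix the predicate and sign of $\ell$, and use fresh variables $\bar v$ for its arguments. To define $\mathbf p_{\zeta,k-1}^\ell$, replace the previous guard $\pi$ of that predicate, in the case $\bar y=\bar v$, by $\pi\wedge\overline{t_k}$ if $\ell$ is positive and by $\pi\vee\neg\overline{t_k}$ if it is negative. Substitute the resulting guards for the learnable atoms of $\varphi$, renaming bound variables as needed. This gives a guard $\chi_\ell(\bar v,\bar x)$ with value $f(\mathbf p_{\zeta,k-1}^\ell)$. Then $\overline{2t_k}\otimes\neg\chi_\ell$ defines $d_k(\ell)$. The update (4) uses only connectives, and membership in $S$ is expressed by equalities. This proves the claim.

Substituting the guards $\pi_{p,\zeta,k}$ into $\varphi\otimes\neg\bigoplus_{i\in I}L_i(\bar x)$, and taking the weak disjunction over all $\zeta$ and $k\le K$, we obtain a guard with value

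$$g_I(\bar a)=\max_{\zeta,k}\max\{0,\,f(\mathbf p_{\zeta,k})-\Lambda_{I,\bar a}(\mathbf p_{\zeta,k})\}.$$

Clearly $g_I(\bar a)\le c_I(\bar a)$. For the lower bound we may assume $c_I(\bar a)>0$. Round each coordinate of a maximizer in (2) to the nearest point of $V_M$, obtaining $\mathbf p^*$. Each piece of $f$ has at most $s$ literals, as does $\Lambda_{I,\bar a}$, so rounding lowers $f-\Lambda_{I,\bar a}$ by at most $s\delta$. Choose $\zeta$ that gives $z=\mathbf p^*|_S$. Since $\Lambda_{I,\bar a}$ depends only on $S$, Lemma 2 loses at most $2\delta$ more. The total loss is at most $(s+2)\delta\le\varepsilon$. ∎

*Proof of Theorem 1(b).* Take $\gamma_I=g_I$ in (1). Its value is the minimum of $1$ and the functions $g_I(\bar a)+\Lambda_{I,\bar a}$. The claim follows from Proposition 1, (3) and $f\le1$. ∎

### 3.3 Exact Guards

On an $N$-graded sample we would like to round $c_I(\bar a)$ upward to $V_N$. Pairs $(I,\bar a)$ that do not give pieces may have $c_I(\bar a)\notin V_N$. We must show that such values cannot approach a grid point from above, however large the sample.

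Call an inequality in $[0,1]$-valued variables *covering* if it has the form $B\ge1$, where $B$ is a nonnegative integer combination of the variables $y$, their complements $1-y$, and $1/N$.

**Lemma 3.** *If a subset of a unit cube is defined by finitely many covering inequalities, so is each of its coordinate projections.*

*Proof.* We eliminate one variable $u$ by the Fourier–Motzkin method. An inequality containing both $u$ and $1-u$ always holds and can be dropped. The others that involve $u$ have one of the forms

$$au+B\ge1,\qquad a'(1-u)+B'\ge1,$$

with integers $a,a'\ge1$ and with $B,B'\ge0$ independent of $u$. They give lower bounds $(1-B)/a\le1$ and upper bounds $1-(1-B')/a'\ge0$. So a suitable $u\in[0,1]$ exists exactly when each lower bound is at most each upper bound.

If $a,a'\ge2$, this is automatic, since $1/2$ lies between the two bounds. If $a=1$, the condition is $a'B+B'\ge1$. If $a'=1$, it is $B+aB'\ge1$. Both are covering inequalities. ∎

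Elimination can produce very large coefficients. The next bound does not depend on them.

**Lemma 4.** *For $n,N\ge1$ one can compute a positive integer $G(n,N)$ with the following property. Let $w$ be an affine function on $[0,1]^n$ whose coefficients, including the constant, lie in $\frac1N\mathbb Z\cap[-n,n]$. If its maximum $\mu$ subject to finitely many covering inequalities is positive, then $\mu\ge1/G(n,N)$.*

*Proof.* For each inequality, consider the convex set of points of the cube that satisfy it and have $w>\mu$. These sets have no common point. By Helly's theorem we can keep at most $n+1$ inequalities without changing the maximum. We drop any whose summand $j/N$ is at least $1$. The variables and their complements now carry at most $R=2n(n+1)$ coefficients in total. Put

$$M_0=n,\qquad M_{i+1}=\big(N(n+1)^2M_i\big)^{n+1},\qquad G(n,N)=M_{R+2}.$$

For some $0\le i\le R$, the interval $(M_i,M_{i+1}]$ contains none of these coefficients. Replace every coefficient greater than $M_{i+1}$ by one parameter $T$, and call the resulting program $P(T)$. Variables and complements are nonnegative, so increasing a coefficient enlarges the feasible set. Hence $P(T)$ has a positive maximum for large $T$, and every feasible point of $P(M_{i+1})$ has $w\le\mu$.

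Write the inequalities, including those of the cube, as affine forms required to be nonnegative. Multiply these forms and $w$ by $N$, and collect them as the rows of a matrix with $n+1$ columns. Each entry is an integer polynomial in $T$. Its *norm*, meaning the sum of the absolute values of its coefficients, is at most $N(n+1)M_i$. So every minor has norm at most

$$(n+1)!\,\big(N(n+1)M_i\big)^{n+1}\le M_{i+1}.$$

A nonzero integer polynomial of norm at most $M_{i+1}$ has no root in $[M_{i+1},\infty)$, because its leading term dominates there. Thus every minor has constant sign on this interval.

By Cramer's rule, at the common zero of $n$ rows whose linear parts have determinant $\Delta\ne0$, the value of any further row is an $(n+1)$-minor divided by $\pm\Delta$. The signs of the minors therefore decide whether there is a feasible vertex with $w>0$. There is one for large $T$, so there is one for $T=M_{i+1}$. At this vertex $Nw\ge1/|\Delta|$, where

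$$N|\Delta|\le N\,n!\,\big(N(n+1)M_{i+1}\big)^n\le M_{i+2}.$$

Hence $\mu\ge1/M_{i+2}\ge1/G(n,N)$. ∎

**Proposition 2.** *Let $\varphi$ have its constants in $V_N$ and be concave on an $N$-graded sample. Put $G=G(s+1,N)$. If $r\in V_N$ and $c_I(\bar a)>r$, then $c_I(\bar a)\ge r+1/G$.*

*Proof.* The number $c_I(\bar a)-r$ is the maximum of $1-r-e-\Lambda_{I,\bar a}(\mathbf p)$ over $(\mathbf p,e)\in[0,1]^A\times[0,1]$, subject to $C(\mathbf p)+e\ge1$ for all pieces $C$. By Lemma 1 these inequalities are covering. The objective involves at most $s+1$ variables. Eliminate all others by Lemma 3, add unused variables if necessary, and apply Lemma 4 with $n=s+1$. ∎

*Proof of Theorem 1(a).* Take $g_I$ from Proposition 1 with $\varepsilon=1/(2G)$, and define $\psi_N$ by (1) with

$$\gamma_I=\bigwedge_{r\in V_N}\Big(\bar r\oplus 2G\,(g_I\otimes\neg\bar r)\Big).$$

Let $\varphi$ be concave on the $N$-graded sample $E$. If $c_I(\bar a)\le r$, then $g_I(\bar a)\le r$ and the conjunct indexed by $r$ equals $r$. Otherwise Proposition 2 gives $g_I(\bar a)\ge r+1/(2G)$, and the conjunct equals $1$. Therefore

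$$\gamma_I(\bar a)=\lceil Nc_I(\bar a)\rceil/N.$$

This is always at least $c_I(\bar a)$, and by Lemma 1 it equals $c_I(\bar a)$ for the pairs that give pieces. So $f_{\psi_N}^E=f_\varphi^E$. The converse holds because clausal forms are concave.

Finally let $N=1$, and let $b$ be a common denominator of the constants in $\gamma_I$. On crisp samples every subformula $\chi$ of $\gamma_I$ takes values in $V_b$. By induction on $\chi$, each condition $\chi\ge r$ is expressed by a classical formula: connectives require a finite case distinction, and quantifiers commute with the threshold. Replace $\gamma_I$ by the classical formula for $\gamma_I\ge1$, written with $\neg,\wedge,\vee,\forall,\exists$. On crisp samples where $\varphi$ is concave, $\gamma_I$ is two-valued, so its values do not change. ∎

### 3.4 Sentences without Equality

Our guards use equality. Under a global concavity assumption this can be avoided.

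**Corollary 1.** *Let $\varphi$ have no equality, have its constants in $V_N$, and be concave on all $N$-graded samples. Then it agrees on these samples with an equality-free sentence of $(\forall,\wedge,\oplus)^*$, which is constant-free if $N=1$.*

*Proof.* Rename the bound variables of $\psi_N$ apart, and define a translation $\flat$ as follows. An equality becomes $\bar1$ if its two variables are the same, and $\bar0$ otherwise. Other atoms, constants and connectives are unchanged. Put

$$(\forall y\,\chi)^\flat=\forall y\,\chi^\flat\wedge\bigwedge_x(\chi[x/y])^\flat,$$

where $x$ ranges over the free variables of $\forall y\,\chi$, and treat $\exists$ dually. The translation removes equality and preserves membership in the fragment.

Given $E$, let $E'$ be its pullback along the projection $\pi:D\times\{1,\dots,m\}\to D$, where $m$ exceeds the number of variables in $\psi_N$. Pull back an assignment $\mathbf p$ to $\mathbf p'$ in the same way. By induction on depth, the value of a formula in these variables at pairwise distinct elements of $E'$ equals the value of its translation at their images. Indeed, a quantified variable either repeats one of those elements or takes a new value, and new values exist in every fibre of $\pi$. Thus

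$$f_{\psi_N^\flat}^E(\mathbf p)=f_{\psi_N}^{E'}(\mathbf p')=f_\varphi^{E'}(\mathbf p')=f_\varphi^E(\mathbf p).$$

The last equality holds because pullback along a surjection preserves the values of equality-free sentences. ∎

For the next result we also allow infinite domains. The argument is a relative of Lyndon's treatment of subdirect products [16]. We use Łoś's theorem for $[0,1]$-valued structures [9]: if atomic values in an ultraproduct are defined as ultralimits, the value of every sentence is the ultralimit of its values in the factors.

**Corollary 2.** *Let $\varphi$ be constant-free, without equality or given predicates. It is concave on all finite domains if and only if it agrees on them with a finite weak conjunction of sentences $\forall\bar x\,(\ell_1\oplus\dots\oplus\ell_m)$, where the $\ell_i$ are literals. The same equivalence holds with all domains in place of all finite domains.*

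*Proof.* Such conjunctions are concave. Conversely, apply Corollary 1 with $N=1$. The guards of the resulting sentence contain no atoms, so each equals $0$ or $1$. Distributing $\oplus$ over $\wedge$ and $\forall$ gives a conjunction $\psi$ of the required form.

Suppose now that $\varphi$ is concave on all domains. Let $Y$ be a substructure of $X$, fix $y_0\in Y$, and put $Z=Y\sqcup(X\times\{1,\dots,m\})$. Let $\pi_0:Z\to Y$ fix $Y$ and send everything else to $y_0$. For $1\le i\le m$, let $\pi_i:Z\to X$ send each $(x,i)$ to $x$ and agree with $\pi_0$ elsewhere. Write $\mathbf p_i$ for the pullback along $\pi_i$. Then $\varphi$ has value $\varphi(Y)$ at $\mathbf p_0$ and $\varphi(X)$ at every other $\mathbf p_i$.

If $r$ bounds the arities, each atom differs between $\mathbf p_i$ and $\mathbf p_0$ for at most $r$ indices $i$. So the average of $\mathbf p_1,\dots,\mathbf p_m$ is uniformly within $r/m$ of $\mathbf p_0$. The value of $\varphi$ is concave and $s$-Lipschitz in the supremum norm, so $\varphi(Y)\ge\varphi(X)-sr/m$. Letting $m\to\infty$ gives $\varphi(Y)\ge\varphi(X)$.

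Every $X$ embeds in an ultraproduct $U$ of its finite substructures. Hence

$$\varphi(X)\ge\varphi(U)\ge\inf_{Y\subseteq X\text{ finite}}\varphi(Y)\ge\varphi(X).$$

The universal sentence $\psi$ also equals the infimum of its values on finite substructures, where it agrees with $\varphi$. So $\varphi(X)=\psi(X)$. ∎

## 4 Learning by Quadratic Programming

We use the learning scheme of [11], with given predicates added. Each learnable predicate has the form $p_j(\mathbf x)=\omega_j\cdot\phi_j(\mathbf x)+b_j$ for a feature map $\phi_j$. Its labelled examples are $(\mathbf x_{jl},y_{jl})$ with $y_{jl}=\pm1$, and $\bar{\mathbf p}$ collects the values of all learnable predicates on a sample $E$. For a knowledge base $\varphi_1,\dots,\varphi_H$ and constants $C_1,C_2>0$, the problem is

$$\min\ \frac12\sum_j\|\omega_j\|^2+C_1\sum_{j,l}\xi_{jl}+C_2\sum_h\xi_h\tag{9}$$

subject to nonnegative slacks, the bounds $0\le p_j\le1$ on labelled and sample points, and

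$$y_{jl}\big(2p_j(\mathbf x_{jl})-1\big)\ge1-2\xi_{jl},\qquad 1-f_{\varphi_h}^E(\bar{\mathbf p})\le\xi_h.$$

Let $\varphi_h$ have $q_h$ quantifiers and $s_h$ occurrences of learnable atoms. A clausal form replaces its constraint by the $2^{s_h}|D|^{q_h}$ linear constraints

$$1-\gamma_{h,I}(\bar a)-\Lambda_{h,I,\bar a}(\bar{\mathbf p})\le\xi_h.\tag{10}$$

**Corollary 3.** *Suppose that every $\varphi_h$ is concave on $E$, and consider the convex quadratic program obtained from (9) by using (10).*

1. *If $E$ is $N$-graded and all constants lie in $V_N$, the guards of Theorem 1(a) give the same feasible set as (9).*
2. *For arbitrary $E$, with the guards of Theorem 1(b), every optimal solution is feasible for (9) and has cost within $C_2H\varepsilon$ of its optimum.*

*Proof.* The first statement is immediate from Theorem 1(a). For the second, $f_{\psi_\varepsilon}^E\le f_\varphi^E$ shows that the new constraints imply the old ones. Conversely, adding $\varepsilon$ to each $\xi_h$ turns a feasible point of (9) into a feasible point of the new program. ∎

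The given predicates enter (10) only through its constant terms. For a fixed knowledge base and fixed $N$ or $\varepsilon$, these terms are values of fixed first-order formulas. They can therefore be evaluated in time polynomial in the size of a rational sample.

Concavity is also necessary for convexity of (9) whenever the feature maps realize every assignment within the bounds, as strictly positive definite kernels do on distinct points. In that case the epigraph of $1-f_{\varphi_h}^E$ is a linear image of the feasible set.

## 5 Counterexamples

### 5.1 Real-Valued Given Predicates

We use the classical fact that no first-order sentence over $<$ defines the parity of all sufficiently large finite linear orders [15]. Detecting parity through an alternating predicate is a standard device in finite model theory [14]. Here a very small given value confines its effect so closely that concavity survives.

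*Proof of Theorem 1(c).* Take given predicates $R$ (binary) and $w$ (unary), and one learnable unary predicate $p$. By McNaughton's theorem we can use

$$\sigma(u)=\min\{1,\max\{0,3u-1\}\},\qquad \tau(u)=\max\{0,1-3u,3u-2\}$$

as connectives. Write $x<y$ for $\sigma(R(x,y))$. Let $\alpha$ be the weak conjunction of $\forall x\forall y\,\tau(R(x,y))$ and the classical sentence saying that $<$ is a strict linear order with at least five elements.

If $\alpha>0$, no value of $R$ lies in $[1/3,2/3]$. Then $<$ is a crisp linear order, and we identify the domain with $\{1,\dots,n\}$, where $n\ge5$. Its endpoints and successor relation are definable. So there are constant-free sentences that, on these samples, have the values

$$\mu=\max_{i<n}\min\{1,\max\{0,2w(i+1)-w(i)\}\},\qquad \rho=\max\{0,w(n)-\mu\},$$
$$B=1-\max_{i<n}|p(i)+p(i+1)-1|,$$

as well as $p(1)$ and $p(n)$. Define

$$\varphi=\alpha\wedge B\wedge\big(\neg\rho\oplus p(1)\oplus\sigma(p(n))\big).$$

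*The sentence is concave.* If $\alpha=0$, it is identically zero. Otherwise we first note that $\rho\le2^{1-n}$. This is clear if $\mu=1$. If $\mu<1$, it follows by iterating $w(i+1)-\mu\le(w(i)-\mu)/2$.

Put $C=1-\rho+p(1)$ and $\mathbf a=(0,1,0,1,\dots)$. Where $C\ge B$, the last conjunct of $\varphi$ has no effect. Where $C<B$, both $p(1)$ and $1-B$ are less than $\rho$, so

$$|p(n)-\mathbf a(n)|<n\rho\le n2^{1-n}<1/3.$$

At such points $\sigma(p(n))$ is $0$ for odd $n$ and $1$ for even $n$. On the whole cube we therefore have

$$f_\varphi^E=\begin{cases}\min\{\alpha,B,C\}&n\text{ odd},\\ \min\{\alpha,B\}&n\text{ even}.\end{cases}\tag{11}$$

Both functions are concave.

*An equivalent sentence of the fragment would yield a guard for parity.* For $n\ge5$, let $E_n$ interpret $R$ as the crisp order on $\{1,\dots,n\}$ and put $w(i)=2^{1-i}$. Then $\alpha=1$ and $\rho=2^{1-n}$. Suppose that a sentence $\psi$ of the fragment agrees with $\varphi$ on every $E_n$. By distributivity we may write it as a finite conjunction of sentences

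$$\forall\bar x\,(\gamma\oplus\ell_1\oplus\dots\oplus\ell_m),$$

with guards $\gamma$ and learnable literals $\ell_i$. Its value is the minimum of $1$ and the affine functions given by the ground instances of these clauses.

For odd $n$, (11) equals $C<1$ on a nonempty open set near $\mathbf a$. One of those affine functions must therefore be identically $C$. It has no complementary literals, since it takes a value below $1$. So its only literal is $p(1)$, occurring once, and its guard has value $1-\rho<1$. For even $n$, every instance whose only literal is $p(1)$ has guard value $1$, because $f_\varphi^{E_n}(\mathbf a)=1$ and $\mathbf a(1)=0$.

Let $\chi$ be the conjunction of $\forall\bar x\,(\gamma\vee\exists y\,y<x_j)$ over all conjuncts of $\psi$ of the form $\forall\bar x\,(\gamma\oplus p(x_j))$. Then $\chi$ is a guard, and it has value $1$ on $E_n$ exactly when $n$ is even.

*No guard does this.* Put $\chi$ in prenex form. On finite domains the condition $\chi=1$ is obtained by applying the same quantifiers, read classically, to the condition that the matrix equals $1$. On $E_n$, the latter is a fixed Boolean combination of order atoms, equalities and inequalities

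$$\sum_{i=1}^m b_i2^{-x_i}\ge0,\qquad b_i\in\mathbb Z.$$

Constant terms are absorbed by using a variable for the least element.

The sign of such a sum is first-order definable from the order, by induction on $m$. The case $m\le1$ is trivial. Distinguish the possible orderings and assume $x_1\le\dots\le x_m$. If $b_1=0$, drop the first term. If $b_1\ne0$ and $2^{x_2-x_1}>\sum_i|b_i|$, the sign is that of $b_1$. Otherwise $h=x_2-x_1$ has one of finitely many values, each definable from the order, and the first two terms merge into $(2^hb_1+b_2)2^{-x_2}$.

Thus a classical sentence over $<$ defines parity for all $n\ge5$, a contradiction. ∎

In particular, the dependence on $N$ in Theorem 1(a) cannot be avoided.

### 5.2 Infinite Domains

With given predicates, finiteness of the domain is essential. On $\mathbb N$ with its crisp order given, the sentence $\exists x\forall y\,(x<y\to p(y))$ has value $\liminf_n p(n)$, which is concave in $p$.

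Every sentence of $(\forall,\wedge,\oplus)^*$ defines an infimum of continuous functions of finitely many atoms. It is therefore upper semicontinuous under pointwise convergence. The indicators of $\{k,k+1,\dots\}$ have $\liminf$ equal to $1$ and converge pointwise to $0$. Hence no sentence of the fragment approximates this one with uniform error less than $1/2$.

## 6 Conclusions

On finite domains, concave first-order Łukasiewicz sentences are captured by universal clauses with first-order guards. The description is exact on each fixed grid of given values and truth constants. For real-valued given predicates it holds to any positive accuracy, and in general no more is possible. In both cases one clausal sentence supplies the linear constraints of the learning problem for all samples concerned.

The guards we construct are very long, and we have not tried to optimize them. Finding their least possible size is the main question left open.
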